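# Sharp risk bounds for the Lipschitz-Killing curvatures of shot-noise excursion sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the Lipschitz-Killing densities of an excursion set of a shot-noise field on $\mathbb R^d$, observed in a rectangle $T$ with sides $L_k\ge1$. The field is a Poisson sum of indicators of balls, weighted by independent real marks of arbitrary law, and the radius satisfies only $\mathbb ER^d<\infty$. First, we prove that the kinematic estimators are unbiased, even for marks of both signs. When the mean number $\lambda$ of balls covering a point is at least one, the estimator of index $i$ has mean square error at most a constant times $\lambda^{d-i}\,\mathbb E[R^{2d}/\prod_k(L_k+R)]$, uniformly in the level and in the mark law. Then, we show that for unit marks and a suitable level no unbiased estimator improves on this order, and that no estimator does in the minimax sense if $\mathbb ER^{2d}<\infty$. Finally, for square integrable marks, we identify the high intensity limit of the estimators in a fixed window. It consists of the excursion volume of a rough Gaussian field, its local time, and the derivatives of that local time.

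**Keywords:** 60G60, 60D05, 62M40, 60F05. Shot-noise fields, Excursion sets, Euler characteristic, Kinematic formula, Minimax risk, Local time.

## 1 Introduction

The Lipschitz-Killing (LK) curvatures of an excursion set, which include its volume, half its surface area and its Euler characteristic, are natural statistics of a thresholded random field. Biermé, Di Bernardino, Duval and Estrade [4] built estimators $\widehat C_{i,T}$ of their densities $C_i^*$ from the kinematic formula. For a planar shot noise of discs with integer marks and bounded radii, their Theorem 2.12 states that
$$\|\widehat C_{i,T}-C_i^*\|_2\le C\big(|T|^{-1/2}+|\partial T|_1/|T|\big),\qquad i=0,1,2, \tag{1}$$
where $|\partial T|_1$ is the perimeter of $T$, and $C$ depends on the intensity and on the radius law, including its upper bound. They leave open whether the estimators are unbiased when the marks change sign.

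Related work mostly concerns a fixed field in a growing window. Hug, Last and Schulte [9] obtained covariance asymptotics and a joint central limit theorem for Boolean models. Lachièze-Rey [10] proved variance asymptotics and normal approximation for the volume, perimeter and total curvature of shot-noise excursions. Trapp [16] treated all intrinsic volumes in any dimension for non-negative concave kernels, under a condition that reads $\mathbb ER^{2d}<\infty$ for balls. Biermé, Durieu and Surgailis [5] found stable limits for the excursion volume with heavier grains. Mean values were computed by Biermé and Desolneux [2, 3], including the high intensity behaviour of the mean perimeter. For smooth kernels, a coupling with the Gaussian limit field is given in [11].

The present paper determines the order of the risk jointly in the window, the intensity and the tail of the radii. There are three contributions.

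First, we extend (1) to every dimension, every mark law and every radius law for which the model is locally finite. The estimators are exactly unbiased, the boundary term disappears, and the dependence on the intensity $\nu$ improves. In the plane, the proof in [4] gives mean square errors of order $\nu^2/|T|$ for the perimeter and $\nu^4/|T|$ for the Euler characteristic. We obtain $\nu/|T|$ and $\nu^2/|T|$. These two densities have sizes $\nu^{1/2}$ and $\nu$ at central levels, so the window needed for a given relative accuracy does not grow with $\nu$.

Second, we prove matching lower bounds for unit marks and $\lambda\ge1$. They hold even if the individual balls are observed.

Third, for square integrable marks, we find the joint limit law of the estimators as $\nu\to\infty$ in a fixed window. The limit field is not differentiable, and the renormalized Euler characteristic converges to a multiple of the derivative of order $d-1$ of its local time. We are not aware of earlier results giving this limit, or the sharp dependence on $\nu$ for curvatures other than the volume.

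As in [9, 16], we start from the Fock space expansion of the variance. The main new ingredient is Lemma A.2, which bounds the geometric part of the $n$-th term by the right power of $n$, with no exponential loss.

**Outline of the paper.** The model is defined in the rest of this section. Section 2 contains the unbiasedness result and the risk bounds, and Section 3 the high intensity limit. Section 4 discusses what remains open. The longer proofs are in the Appendix.

### 1.1 Lipschitz-Killing densities of shot-noise excursion sets

**The field.** Write $\mathbb B(x,r)$ for a closed ball of $\mathbb R^d$, $|\cdot|$ for Lebesgue measure and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. Let $\eta$ be a Poisson process on $\mathbb R^d\times(\mathbb R\setminus\{0\})\times(0,\infty)$ with intensity $\nu\,dx\,F_B(db)F_R(dr)$. The variables $B,B_1,B_2,\dots$ have law $F_B$ and $R$ has law $F_R$. They are independent of each other and of $\eta$.

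For $\xi=(x,b,r)$, let $K_\xi$ be the ball with centre $x$ and radius $r$, closed if $b>0$ and open if $b<0$. Set
$$S(t)=\sum_{\xi=(x,b,r)\in\eta}b\,\mathbf 1_{K_\xi}(t),\qquad E(u)=\{S\ge u\}.$$
Throughout, we assume that $\mathbb ER^d<\infty$, so that a bounded set meets finitely many balls, and that
$$T=\prod_{k=1}^d[0,L_k],\qquad L_k\ge1 .$$
The field $S$ is upper semicontinuous, so $T\cap E(u)$ is compact and semialgebraic. Taking all balls closed a.s. gives a set with the same closure and the same boundary. In the plane we therefore recover the length and total curvature used in [4].

Let $S_0=S(0)$ and let $N$ be the number of balls covering the origin. Put
$$\bar a=\omega_d\mathbb ER^d,\qquad \lambda=\nu\bar a=\mathbb EN,\qquad \rho(t)=\bar a^{-1}\,\mathbb E|\mathbb B(0,R)\cap\mathbb B(t,R)|,$$
$$\kappa=\frac{\mathbb E(1+R)^d}{\mathbb E\min(R,1)^d},\qquad \delta_T=\mathbb E\,\frac{R^{2d}}{\prod_k(L_k+R)} .$$
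The letters $c,C$ denote positive constants that depend **only on $d$ and an upper bound for $\kappa$**. For instance $c\le\bar a\le C$. From $L_k+R\le L_k(1+R)$ and the Cauchy–Schwarz inequality,
$$c/|T|\le\delta_T\le\min\big(\mathbb ER^d,\ \mathbb ER^{2d}/|T|\big). \tag{2}$$
We write the intensity of $\eta$ as $\lambda\,m\otimes F_B$, with $m=\bar a^{-1}dx\,F_R(dr)$. The balls containing two given points $x,y$ have $m$-measure $\rho(x-y)$.

**Curvature measures.** Let $\mathcal C$ be the real vector space spanned by the indicators of compact semialgebraic sets. We identify a set with its indicator. Each $\varphi\in\mathcal C$ has finite signed curvature measures $\Phi_i(\varphi,\cdot)$, $0\le i\le d$, with total masses $\mathcal L_i(\varphi)$. They extend Federer's measures. In particular $\mathcal L_d(\varphi)=\int\varphi$, and $\mathcal L_0$ is the Euler characteristic $\chi$ on compact sets. We use the following facts, due to Fu [7] and Bröcker and Kuppe [6].

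**(C1)** $\Phi_i(\varphi,\cdot)$ is linear in $\varphi$. Its restriction to an open set $U$ depends only on $\varphi|_U$.

**(C2)** For compact semialgebraic $A$, one has $\Phi_i(A,U)=\int\Phi_0(A\cap F,U)\,dF$, where $dF$ is the suitably normalized invariant measure on $(d-i)$-flats. Given a Whitney stratification of $A$, $\Phi_0(A,U)$ is the average over unit vectors $e$ of the sum of the indices
$$1-\chi\big(A\cap\mathbb B(x,\varepsilon)\cap\{\langle e,\cdot-x\rangle=-\varepsilon'\}\big),\qquad 0<\varepsilon'\ll\varepsilon\ll1,$$
over the points $x\in U$ that are critical for $\langle e,\cdot\rangle$ on their stratum.

**(C3)** Put $\alpha_i=i!\,\omega_i/(d!\,\omega_d)$ and $W_j=\alpha_{d-j}\mathcal L_{d-j}$. Regard $W(\varphi)=\sum_{j=0}^dW_j(\varphi)z^j$ as an element of $\mathbb R[z]/(z^{d+1})$. The principal kinematic formula gives, for $\varphi,\psi\in\mathcal C$ with $\psi$ rotation invariant,
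$$\int_{\mathbb R^d}W\big(\varphi\,\psi(\cdot-x)\big)\,dx=W(\varphi)W(\psi).$$

This multiplicative form goes back to Nijenhuis [14]. By (C1) and (C2), $W_j$ of an open ball is $(-1)^j$ times $W_j$ of its closure.

**Definition 1.1** (LK densities). *For $0\le i\le d$, set $C_i^{/T}(u)=\mathcal L_i(T\cap E(u))/|T|$ and $C_i^*(u)=\lim\mathbb E\,C_i^{/T}(u)$ as $\min_kL_k\to\infty$.*

The limit exists by Proposition 2.1 below.

## 2 Kinematic formulas and risk bounds

### 2.1 Kinematic formulas for signed marks

For a bounded Borel function $f$ on $\mathbb R$, let $D_bf=f(\cdot+b)-f$. For $0\le k\le d$, define
$$a_k=\nu\,\mathbb EW_k(\mathbb B(0,R)),\qquad \mathcal A_kf=a_k\,\mathbb E[\operatorname{sign}(B)^kD_Bf].$$
Then $a_0=\lambda$ and $c\lambda\le a_k\le C\lambda$. The operators $\mathcal A_k$ are bounded and commute. Let $P_j$ be the coefficient of $z^j$ in $\exp(\sum_{k\ge1}z^k\mathcal A_k)$. Thus $P_0$ is the identity and
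$$P_j=\sum_{q=1}^j\frac1{q!}\sum_{\substack{k_1+\dots+k_q=j\\k_1,\dots,k_q\ge1}}\mathcal A_{k_1}\cdots\mathcal A_{k_q}. \tag{3}$$
Set $W_j^*(f)=\mathbb E[P_jf(S_0)]$ and $W^*(f)=\sum_jW_j^*(f)z^j$.

Balls $K_1,\dots,K_n$, each open or closed, are *in general position* if their boundary spheres and the $2d$ face hyperplanes of $T$ have linearly independent normals wherever some of them meet. By Sard's theorem this holds for almost all centres. We write $K_I=\bigcap_{l\in I}K_l$ and $T_n=T\cap K_1\cap\dots\cap K_n$, with $K_\emptyset=\mathbb R^d$ and $T_0=T$.

**Proposition 2.1.** *Let $A$ be the intersection of $T$ with finitely many balls in general position, possibly none. For bounded Borel $f$, the coefficients of $W(\mathbf 1_Af(S))$ are square integrable and*
$$\mathbb E\,W(\mathbf 1_Af(S))=W(A)\,W^*(f).$$

*Proof.* Let $\eta_T$ be the set of points of $\eta$ whose balls meet $T$. Its cardinality is a Poisson variable. Iterating the identity
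$$f(s+b\mathbf 1_K)=f(s)+\mathbf 1_K\,D_bf(s) \tag{4}$$
gives
$$\mathbf 1_Af(S)=\sum_{I\subset\eta_T}\Big(\prod_{\xi\in I}D_{b_\xi}\Big)f(0)\;\mathbf 1_{A\cap K_I}.$$
The coefficient of index $I$ is at most $2^{|I|}\|f\|_\infty$ in absolute value. By Lemma A.1, $|W_j(A\cap K_I)|$ is a.s. bounded by a deterministic multiple of $(1+|I|)^d$. This proves square integrability and justifies termwise use of the multivariate Mecke formula [12].

By (C3), integrating over one ball with mark $b$ against $\lambda m$ multiplies $W$ by $\sum_ka_k\operatorname{sign}(b)^kz^k$. Hence
$$\mathbb E\,W(\mathbf 1_Af(S))=W(A)\,\Big[\exp\Big(\sum_{k=0}^dz^k\mathcal A_k\Big)f\Big](0). \tag{5}$$
Finally, $e^{\mathcal A_0}g(0)=\mathbb Eg(S_0)$ for bounded $g$, because $S_0$ is compound Poisson. $\square$

For the Boolean model, (5) reduces to the classical mean value formulas [15, Section 9.1].

**Definition 2.2** (Kinematic estimators). *Set*
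$$X(f)=W(\mathbf 1_Tf(S)),\qquad \widehat W(f)=W(T)^{-1}X(f),\qquad \widehat C_{i,T}(u)=\alpha_i^{-1}\,\widehat W_{d-i}(\mathbf 1_{[u,\infty)}),$$
*where a subscript $j$ denotes the coefficient of $z^j$.*

The estimator $\widehat C_{i,T}(u)$ depends only on $T\cap E(u)$. For $d=2$ and $p=|\partial T|_1/|T|$, one finds $\widehat C_{2,T}=C_2^{/T}$ and
$$\widehat C_{1,T}=C_1^{/T}-\frac p2\,C_2^{/T},\qquad \widehat C_{0,T}=C_0^{/T}-\frac p\pi\,C_1^{/T}+\Big(\frac{p^2}{2\pi}-\frac1{|T|}\Big)C_2^{/T}.$$
These are the estimators (8)–(10) of [4] when $C_1$ there is read as the full perimeter, which is the normalization of Proposition 2.11 in that paper.

### 2.2 Upper bounds

**Theorem 2.3** (Risk of the estimators). *Assume $\mathbb ER^d<\infty$ and $\min_kL_k\ge1$. For every mark law, every $\nu>0$, every $u\in\mathbb R$ and $0\le i\le d$, the estimator $\widehat C_{i,T}(u)$ is unbiased and*
$$\mathbb E\big[(\widehat C_{i,T}(u)-C_i^*(u))^2\big]\le C\,\lambda(1+\lambda)^{d-i-1}\,\delta_T. \tag{6}$$
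*More precisely, for every bounded Borel $f$ and $0\le j\le d$,*
$$\operatorname{Var}\widehat W_j(f)\le C\,\delta_T\;\mathbb E\big[(1+\lambda+N)^jf(S_0)^2\big]. \tag{7}$$

The proof is in Section A.2. By dominated convergence, $\delta_T\to0$ whenever $|T|\to\infty$. The estimators are thus consistent even along strips of fixed width, where the right side of (1) does not tend to zero. If $\mathbb ER^{2d}<\infty$, then $\delta_T\asymp1/|T|$. If $T$ is a cube and $\mathbb P(R^d>x)\asymp x^{-\gamma}$ with $1<\gamma<2$, then $\delta_T\asymp|T|^{1-\gamma}$.

For the marks considered in [4], all levels can be estimated at once with the same rate in $T$. This is proved in Section A.3.

**Corollary 2.4.** *If in addition $B$ is integer valued and integrable, then*
$$\mathbb E\sup_{u\in\mathbb R}\big(\widehat C_{i,T}(u)-C_i^*(u)\big)^2\le C(1+\lambda)^{d-i}\,\delta_T\,\log^2\big(e+(1+\lambda)\mathbb E|B|\big).$$

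### 2.3 Lower bounds

Take $B=1$. For a nondecreasing $h:(0,\infty)\to[0,1]$, let $\mathbb P_h$ be the model in which $\nu F_R(dr)$ is replaced by $\nu(1+h(r))F_R(dr)$, and let $C_{i,h}^*$ be its LK densities. The parameters $\lambda$, $\kappa$ and $\delta_T$ change by a factor at most two, so (6) holds uniformly over these models. A constant $h$ changes only the intensity.

**Theorem 2.5** (Optimality). *Let $B=1$, $\mathbb ER^d<\infty$ and $\lambda\ge1$. There is a level $u$ such that the following holds for every $T$ with $\min_kL_k\ge1$, every $i$, and every estimator $\widetilde C$ based on the centres and radii of the balls meeting $T$.*

*i) If $\mathbb E_h\widetilde C=C^*_{i,h}(u)$ for all $h$, then $\operatorname{Var}_0\widetilde C\ge c\,\lambda^{d-i}\delta_T$.*

*ii) Without any unbiasedness assumption,*
$$\sup_{h\ \mathrm{constant}}\mathbb E_h\big[(\widetilde C-C^*_{i,h}(u))^2\big]\ge c\,\lambda^{d-i}/|T|.$$

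The proof is in Section A.4. Part *i)* applies to $\widehat C_{i,T}(u)$. Hence, for $\lambda\ge1$, the bound (6) is attained up to a constant for every radius law and every window. When $\mathbb ER^{2d}<\infty$, part *ii)* shows that $\widehat C_{i,T}$ has the minimax order jointly in $\nu$ and $T$.

## 3 Using LK curvatures to recover a Gaussian local time

Assume $\sigma^2=\mathbb EB^2<\infty$. Let $G$ be a continuous centred stationary Gaussian field with covariance $\rho$. Since $1-\rho(t)\asymp|t|$ near zero, $G$ is not differentiable. Set
$$V(v)=\frac{|T\cap\{G\ge v\}|}{|T|},\qquad u_\lambda(v)=\lambda\,\mathbb EB+v\sigma\sqrt\lambda,$$
$$\theta=\frac{a_1}{\lambda}\,\frac{\mathbb E|B|}{\sigma}=\frac{\omega_{d-1}\mathbb ER^{d-1}}{2\omega_d\mathbb ER^d}\,\frac{\mathbb E|B|}{\sigma}.$$
Let $\phi$ be the standard Gaussian density and $H_n$ the monic Hermite polynomials.

**Theorem 3.1** (High intensity limit). *Fix $T$ with $\min_kL_k\ge1$, and fix $F_R,F_B$ with $\mathbb ER^d<\infty$ and $\mathbb EB^2<\infty$. The map $v\mapsto V(v)$ is of class $C^d$ from $\mathbb R$ to $L^2(\mathbb P)$. As $\nu\to\infty$,*
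$$\lambda^{-j/2}\,\widehat C_{d-j,T}(u_\lambda(v))\ \xrightarrow{\ \mathrm{law}\ }\ \frac{(-\theta)^j}{j!\,\alpha_{d-j}}\,V^{(j)}(v),$$
*jointly for $0\le j\le d$ and finitely many $v$, with convergence of means and variances. For all such $j$ and all $v$,*
$$\operatorname{Var}V^{(j)}(v)=\frac{\phi(v)^2}{|T|^2}\sum_{n\ge1}\frac{H_{n+j-1}(v)^2}{n!}\int_{T^2}\rho(s-t)^n\,ds\,dt\in(0,\infty). \tag{8}$$

The proof is in Section A.5. The variable $-|T|V'(v)$ is the local time of $G$ on $T$ at level $v$. In the plane, the half perimeter and the Euler characteristic satisfy
$$\lambda^{-1/2}\,\widehat C_{1,T}\to-\pi\theta\,V'(v),\qquad \lambda^{-1}\,\widehat C_{0,T}\to\pi\theta^2\,V''(v).$$
By (8), the power of $\lambda$ in (6) is attained for every square integrable mark law and at every level $u_\lambda(v)$.

Smoothness of Gaussian local times in the level is a classical subject [8], and so is their approximation by the size of level sets of smoothed fields [17]. The point here is that each further curvature recovers one further derivative. Taking expectations gives the functions $\phi H_{j-1}$ of the Gaussian kinematic formula [1].

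## 4 Conclusions and discussion

The kinematic estimators are unbiased and consistent for every locally finite shot noise of independently marked balls. For $\lambda\ge1$, their worst risk over mark laws and levels has exact order $\lambda^{d-i}\delta_T$.

Some questions are not settled here. When $\mathbb ER^{2d}=\infty$, the matching lower bound concerns unbiased estimators only. We do not know whether the logarithm in Corollary 2.4 is needed. Grains other than balls would require an analogue of Lemma A.1.

## A Technical proofs

### A.1 Two auxiliary results

Fix $0\le j\le d$ and balls $K_1,\dots,K_n$ in general position. For $I\subset\{1,\dots,n\}$, let $\Sigma_I=\bigcap_{l\in I}\partial K_l$, with $\Sigma_\emptyset=\mathbb R^d$. Let $\mu_I$ be the restriction to $\Sigma_I$ of the total variation of $\alpha_{d-j}\Phi_{d-j}(T\cap K_I,\cdot)$. By (C1), it is carried by $T\cap\Sigma_I$.

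**Lemma A.1.** *One has $\mu_I(\mathbb B(x,s))\le Cs^{d-j}$ for all $I$, $x$ and $s>0$. Moreover,*
$$|W_j(T_n)|\le\sum_{|I|\le j}\mu_I\big(\overline K_1\cap\dots\cap\overline K_n\big). \tag{9}$$

*Proof.* If $|I|>d$, then $\Sigma_I$ is empty, so let $|I|\le d$. An open ball is a closed ball minus a sphere. By linearity, it suffices to bound the total variation of $\Phi_{d-j}(A,\cdot)$ on $\mathbb B(x,s)$ when $A$ is the intersection of $T$ with at most $d$ closed balls and spheres in general position.

Almost every $j$-flat $F$ is transversal to all intersections of the bounding spheres and hyperplanes. Classifying the points of $A\cap F$ by the hypersurfaces that contain them gives a Whitney stratification with at most $2^{3d}$ strata. Each stratum is an open subset of a round sphere or of a flat. For almost every $e$, it contains at most two critical points of $\langle e,\cdot\rangle$.

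Each index in (C2) involves a compact set defined by a bounded number of weak inequalities of degree at most two. The sum of the Betti numbers of such a set is bounded in terms of $d$ [13]. Hence $\Phi_0(A\cap F,\cdot)$ has total variation at most $C$, and it is carried by $F$. The flats meeting $\mathbb B(x,s)$ have measure $Cs^{d-j}$, so (C2) gives the first claim.

If $j<|I|\le d$, the manifold $\Sigma_I$ is covered by $O(s^{|I|-d})$ balls of radius $s$. Letting $s\to0$ shows that $\mu_I=0$.

Finally, $\Phi_{d-j}(T_n,\cdot)$ is carried by $\bigcap_l\overline K_l$. This set is the disjoint union of the sets $\Sigma_I\cap U_I$, where $U_I=\bigcap_{l\notin I}\operatorname{int}K_l$. On the open set $U_I$, the sets $T_n$ and $T\cap K_I$ coincide. Now (9) follows from (C1). $\square$

**Lemma A.2.** *For $n\ge1$, $0\le j\le d$ and any choice of which balls are open,*
$$\int W_j(T_n)^2\,dm^n\le C\,n^{2j-d}\,|T|^2\delta_T .$$

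*Proof.* Considering chords parallel to $t$ gives
$$|\mathbb B(0,r)\setminus\mathbb B(t,r)|\ge c\,r^{d-1}\min(|t|,r)\ge c\min(r,1)^d\min(|t|,1).$$
Hence $\rho(t)\le e^{-c\min(|t|,1)}$.

Squaring (9) gives
$$W_j(T_n)^2\le\sum_{|I|,|J|\le j}\iint\prod_{l=1}^n\mathbf 1\{x,y\in\overline K_l\}\,\mu_I(dx)\,\mu_J(dy).$$
The measures $\mu_I,\mu_J$ do not depend on the balls with index outside $I\cup J$. Integrating out these balls produces the factor
$$\rho(x-y)^{n-|I\cup J|}\le Ce^{-cn\min(|x-y|,1)}. \tag{10}$$
Divide $T$ by a grid into at most $|T|$ cells with sides in $[1,2]$. By Lemma A.1, $\mu_I(Q)\le C$ for each cell $Q$, and $\mu_I(Q)=0$ unless all $\overline K_l$, $l\in I$, meet $Q$. The balls meeting $Q$ have $m$-measure at most $C$. Therefore
$$\int\mu_I(T)\,dm^{|I|}\le C|T|. \tag{11}$$

*Pairs with $|x-y|\le1$.* We bound the remaining indicators by one. Fix $I$, the balls indexed by $I$, and $x$. Let $a=|J\setminus I|$. For $s\le1$, the balls whose boundary meets $\mathbb B(x,s)$ have $m$-measure
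$$\bar a^{-1}\omega_d\,\mathbb E\big[(R+s)^d-(R-s)_+^d\big]\le Cs.$$
Since $\mu_J$ is carried by $\Sigma_J$, Lemma A.1 and integration over the balls indexed by $J\setminus I$ give
$$\int\mu_J(\mathbb B(x,s))\,dm^a\le Cs^{d-j+a}.$$
Splitting $\mathbb B(x,1)$ into shells of width $1/n$, we get
$$\int\!\!\int_{\mathbb B(x,1)}e^{-cn|x-y|}\mu_J(dy)\,dm^a\le C\sum_{k=1}^ne^{-c(k-1)}(k/n)^{d-j+a}\le Cn^{j-d-a}.$$
For given $I$ and $a$ there are at most $2^dn^a$ sets $J$, so the sum over $J$ is at most $Cn^{j-d}$. There are at most $Cn^j$ sets $I$. By (11), these pairs contribute at most $Cn^{2j-d}|T|$, and $|T|\le C|T|^2\delta_T$ by (2).

*Pairs with $|x-y|>1$.* Let $\gamma(Q,Q')\le C$ be the $m$-measure of the balls whose closure meets both cells $Q$ and $Q'$. For fixed $I,J$, the pairs in $Q\times Q'$ contribute at most $Ce^{-cn}\gamma(Q,Q')$. If $I\cup J\neq\emptyset$, this follows from (10), because each ball indexed by $I\cup J$ must meet both cells. If $I=J=\emptyset$, it follows from $\rho(x-y)^n\le\gamma(Q,Q')e^{-c(n-1)}$.

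A ball of radius $r$ meets at most $C\prod_k\min(L_k,1+r)$ cells, and $\min(L,1+r)\le2L(1+r)/(L+r)$. Thus, using (2) again,
$$\sum_{Q,Q'}\gamma(Q,Q')\le C|T|^2\,\mathbb E\frac{(1+R)^{2d}}{\prod_k(L_k+R)}\le C|T|^2\big(|T|^{-1}+\delta_T\big)\le C|T|^2\delta_T.$$
There are at most $Cn^{2j}$ pairs $(I,J)$, and $n^{2j}e^{-cn}\le Cn^{2j-d}$. $\square$

### A.2 Proof of Theorem 2.3

Proposition 2.1 gives $\mathbb E\widehat W(f)=W^*(f)$. Since $W(T)/|T|\to1$ as $\min_kL_k\to\infty$, it also gives $C_i^*(u)=\alpha_i^{-1}W^*_{d-i}(\mathbf 1_{[u,\infty)})$. This proves unbiasedness.

Let $\nabla_\xi F$ be the increment of a functional $F$ of $\eta$ when the point $\xi$ is added. The Fock space identity [12, Theorem 18.6] states that, for square integrable $F$,
$$\operatorname{Var}F=\sum_{n\ge1}\frac{\lambda^n}{n!}\int\big(\mathbb E\nabla_{\xi_1}\cdots\nabla_{\xi_n}F\big)^2\,d(m\otimes F_B)^n. \tag{12}$$

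**Step 1: one-point weights.** For $n\ge0$, define
$$w_n(f)=\frac{\lambda^n}{n!}\int\big(\mathbb ED_{b_1}\cdots D_{b_n}f(S_0)\big)^2\,dF_B^n .$$
By (4) and (12), $\sum_{n\ge0}w_n(f)=\mathbb Ef(S_0)^2$. Apply this to $D_{b_1}\cdots D_{b_q}f$ and average over the marks. With $(n)_q=n(n-1)\cdots(n-q+1)$, we obtain
$$\sum_n(n)_q\,w_n(f)=\lambda^q\,\mathbb E\big[(D_{B_1}\cdots D_{B_q}f(S_0))^2\big]. \tag{13}$$
The iterated difference has $2^q$ terms, and the Mecke formula gives
$$\lambda^k\,\mathbb Ef(S_0+B_1+\dots+B_k)^2=\mathbb E[(N)_kf(S_0)^2].$$
By Cauchy–Schwarz and the binomial theorem, (13) is at most $2^q\,\mathbb E[(\lambda+N)^qf(S_0)^2]$. Consequently, for $0\le l\le d$,
$$\sum_{n\ge1}n^lw_n(f)\le C\,\mathbb E\big[(1+\lambda+N)^lf(S_0)^2\big]. \tag{14}$$

Jensen's inequality gives
$$w_n(\mathcal A_kf)\le a_k^2\,\frac{n+1}{\lambda}\,w_{n+1}(f)\le C\lambda(n+1)\,w_{n+1}(f).$$
As $w_n^{1/2}$ is a seminorm, (3) yields, for $n\ge0$ and $0\le k\le d$,
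$$w_n(P_kf)\le C(1+\lambda)^k(1+n)^k\sum_{q=0}^kw_{n+q}(f). \tag{15}$$
The case $n=0$ implies
$$W_k^*(f)^2\le C(1+\lambda)^k\,\mathbb Ef(S_0)^2. \tag{16}$$

**Step 2: the kernels.** By (4),
$$\nabla_{\xi_1}\cdots\nabla_{\xi_n}X(f)=W\big(\mathbf 1_{T_n}\,(D_{b_1}\cdots D_{b_n}f)(S)\big).$$
For almost all $\xi_1,\dots,\xi_n$, Proposition 2.1 therefore gives
$$\mathbb E\nabla_{\xi_1}\cdots\nabla_{\xi_n}X_j(f)=\sum_{l=0}^jW_l(T_n)\;\mathbb E\big[D_{b_1}\cdots D_{b_n}P_{j-l}f(S_0)\big]. \tag{17}$$
The first factor depends on the marks only through their signs, and the second does not depend on centres or radii. Insert (17) in (12) and integrate first against $m^n$. By Lemma A.2,
$$\operatorname{Var}X_j(f)\le C|T|^2\delta_T\sum_{l=0}^j\sum_{n\ge1}n^{2l-d}\,w_n(P_{j-l}f).$$
After applying (15), the exponent of $n$ is $(2l-d)+(j-l)\le l$. Hence
$$\operatorname{Var}X_j(f)\le C|T|^2\delta_T\sum_{l=0}^j(1+\lambda)^{j-l}\sum_{n\ge1}n^lw_n(f). \tag{18}$$
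The term $l=0$ of (17) is exactly the kernel of $X_0(P_jf)=\int_TP_jf(S(t))\,dt$. The same argument therefore gives, for later use,
$$\operatorname{Var}\big(X_j(f)-X_0(P_jf)\big)\le C|T|^2\delta_T\sum_{l=1}^j(1+\lambda)^{j-l}\sum_{n\ge1}n^lw_n(f). \tag{19}$$

**Step 3: conclusion.** Since $L_k\ge1$, the polynomial $W(T)/|T|$ has constant term one and coefficients bounded by $C$. The same is then true of its inverse. So $\widehat W_j(f)$ is a combination, with bounded coefficients, of the variables $X_l(f)/|T|$, $l\le j$. Now (18) and (14) give (7).

Subtracting a constant from $f$ does not change the variance. Apply (7) with $j=d-i$ to $f=\mathbf 1_{[u,\infty)}-\mathbf 1_{[u,\infty)}(0)$, for which $f(S_0)^2\le\mathbf 1_{N\ge1}$. The quantity $\mathbb E[(1+\lambda+N)^j\mathbf 1_{N\ge1}]$ is at most $C\lambda$ if $\lambda\le1$, and at most $C\lambda^j$ if $\lambda\ge1$. This proves (6). $\square$

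### A.3 Proof of Corollary 2.4

We use the dyadic argument of Rademacher and Menshov. Put $j=d-i$. For $I\subset\mathbb Z$, let
$$Z(I)=\widehat W_j(\mathbf 1_I)-W_j^*(\mathbf 1_I),\qquad \Pi(I)=\delta_T\,\mathbb E[(1+\lambda+N)^j\mathbf 1_I(S_0)].$$
The field takes finitely many values on $T$, and $W_j^*$ is integration against a finite signed measure. Hence $Z$ is a.s. a finite signed measure. It satisfies $Z(\mathbb Z)=0$, and $\mathbb EZ(I)^2\le C\,\Pi(I)$ by (7).

Let $I_k=[2^k,2^{k+1})$ for $k\ge0$, and $M_k=\max_{u\in I_k}|Z([u,2^{k+1}))|$, all intervals being taken in $\mathbb Z$. Each interval in this maximum is a disjoint union of at most $k+1$ dyadic intervals, and $I_k$ has $k+1$ dyadic generations. So $\mathbb EM_k^2\le C(k+1)^2\Pi(I_k)$. Moreover,
$$\sup_{u\ge1}Z([u,\infty))^2\le2\sum_kM_k^2+2\Big(\sum_k|Z(I_k)|\Big)^2\le2\sum_kM_k^2+4\sum_k(k+1)^2Z(I_k)^2.$$
Levels $u\le0$ are treated symmetrically, using $Z([u,\infty))=-Z((-\infty,u-1])$. The expected supremum is therefore at most
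$$C\delta_T\,\mathbb E\big[(1+\lambda+N)^j\log^2(e+|S_0|)\big].$$
The function $\log^2(e+x)$ is concave on $[0,\infty)$. Conditioning on $N$, we may replace $|S_0|$ by $N\,\mathbb E|B|$. It remains to use
$$\log(e+N\mathbb E|B|)\le\log\big(e+(1+\lambda)\mathbb E|B|\big)+N/(1+\lambda)$$
and the boundedness of the moments of $N/(1+\lambda)$. $\square$

### A.4 Proof of Theorem 2.5

Put $j=d-i$, $n=\lceil\lambda+M\sqrt\lambda\rceil$ and $u=n+1$, where $M\ge3$ is chosen below. Let $f=\mathbf 1_{[u,\infty)}$, so that $D_1f=\mathbf 1_{\{n\}}$ on the integers.

Let $\dot a_k=\nu\,\mathbb E[h(R)W_k(\mathbb B(0,R))]$. As $h$ is nondecreasing, Chebyshev's association inequality gives
$$\mathbb E[h(R)R^{d-k}]\,\mathbb ER^d\le\mathbb E[h(R)R^d]\,\mathbb ER^{d-k}.$$
Hence $0\le\dot a_k\le C\dot a_0$.

**Step 1: separation of the densities.** We claim that
$$\Delta_h:=C^*_{i,h}(u)-C^*_{i,0}(u)\ge c\,\dot a_0\,\lambda^{(j-1)/2}\qquad\text{if }\dot a_0\le\sqrt\lambda. \tag{20}$$
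Work under $\mathbb P_{\tau h}$ with $0\le\tau\le1$, so that $a_k$ becomes $a_k+\tau\dot a_k$. Differentiating (5) gives
$$\partial_\tau W_j^*(f)=\sum_{k=0}^j\dot a_k\,W^*_{j-k}(\mathbf 1_{\{n\}}). \tag{21}$$
Here $S_0=N$ is Poisson with mean $\ell=\lambda+\tau\dot a_0\in[\lambda,2\lambda]$. Put $p=e^{-\ell}\ell^n/n!$ and $y=(n-\ell)/\sqrt\ell$. Then $(M-1)/2\le y\le M+1$.

Expanding the differences shows that $\ell^q\,\mathbb E[D_1^q\mathbf 1_{\{n\}}(N)]=p\,c_q$, where the Charlier polynomials $c_q$ are defined by $\sum_qc_qs^q/q!=e^{-\ell s}(1+s)^n$. They satisfy
$$c_{q+1}=(n-\ell-q)\,c_q-q\ell\,c_{q-1}.$$
Since $y,\ell\ge1$, induction gives $|\ell^{-q/2}c_q-y^q|\le Cy^{q-1}$ for $q\le d$.

By (3), $W_k^*(\mathbf 1_{\{n\}})=p\sum_{q\le k}\beta_{k,q}c_q$, where $0\le\beta_{k,q}\le C$ and $\beta_{k,k}=((a_1+\tau\dot a_1)/\ell)^k/k!\ge c$. So (21) gives
$$\partial_\tau W_j^*(f)\ge\dot a_0\,p\,\ell^{j/2}\,(c\,y^j-Cy^{j-1}),$$
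with constants independent of $M$. Fix $M$, depending only on $d$ and the bound for $\kappa$, so that the bracket is at least $c/2$. Stirling's bound $n!\le e\,n^{n+1/2}e^{-n}$ and the inequality $n\log(n/\ell)-n+\ell\le y^2$ give
$$p\ge e^{-1-y^2}n^{-1/2}\ge c\lambda^{-1/2}.$$
Integrating in $\tau$ proves (20).

**Step 2: comparison of the laws.** We use the two-point method of Hammersley, Chapman and Robbins. Let $\Lambda$ be the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ for the balls meeting $T$. It is proportional to $\prod(1+h(r))$ over these balls, so the Poisson generating functional gives
$$\log\mathbb E_0\Lambda^2=\nu\,\mathbb E\big[h(R)^2\,|T+\mathbb B(0,R)|\big]\le C\lambda\,\mathbb E\Big[h(R)^2\prod_k(L_k+R)\Big]. \tag{22}$$

*i)* We may assume that $\operatorname{Var}_0\widetilde C<\infty$. Take $h(r)=\varepsilon r^d/\prod_k(L_k+r)$, which is nondecreasing. Then $\dot a_0=\varepsilon\nu\omega_d\delta_T$, and (22) is at most $C\varepsilon^2\lambda\delta_T$. Unbiasedness gives $\Delta_h=\operatorname{Cov}_0(\widetilde C,\Lambda)$. For small $\varepsilon$, (20) and Cauchy–Schwarz yield
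$$\operatorname{Var}_0\widetilde C\ge\frac{\Delta_h^2}{\mathbb E_0\Lambda^2-1}\ge\frac{c\,\varepsilon^2\lambda^{j+1}\delta_T^2}{e^{C\varepsilon^2\lambda\delta_T}-1}.$$
Let $\varepsilon\to0$.

*ii)* Take $h=(\lambda|T|)^{-1/2}\le1$. Then $\dot a_0=\sqrt{\lambda/|T|}\le\sqrt\lambda$, and (22) is at most $C$. Let $\mathcal R$ be the larger of the mean square errors under $\mathbb P_0$ and $\mathbb P_h$. By (20),
$$c\,\lambda^{j/2}|T|^{-1/2}\le\Delta_h\le\mathbb E_h|\widetilde C-C^*_{i,h}(u)|+\mathbb E_0\big[\Lambda\,|\widetilde C-C^*_{i,0}(u)|\big]\le C\sqrt{\mathcal R}.\qquad\square$$

### A.5 Proof of Theorem 3.1

Let $\lambda\ge1$ and $Y_\lambda=(S-\lambda\mathbb EB)/(\sigma\sqrt\lambda)$. The vector $(S(t_1),\dots,S(t_k))$ is compound Poisson, with rate proportional to $\nu$ and a fixed square integrable jump law. By the central limit theorem, $Y_\lambda\to G$ in finite-dimensional distributions.

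For bounded Borel $g$, put
$$g_\lambda(s)=g\Big(\frac{s-\lambda\mathbb EB}{\sigma\sqrt\lambda}\Big),\qquad Z_{\lambda,j}(g)=\lambda^{-j/2}\,\widehat W_j(g_\lambda).$$
From (7), (16), (2) and Cauchy–Schwarz,
$$\|Z_{\lambda,j}(g)\|_2\le C\,\|g(Y_\lambda(0))\|_4. \tag{23}$$

**Step 1: smooth functions.** Let $g$ be smooth and bounded, with bounded derivatives of all orders. Implied constants in this step may depend on $g,T,F_B,F_R$. With $y=(s-\lambda\mathbb EB)/(\sigma\sqrt\lambda)$,
$$D_{b_1}\cdots D_{b_q}g_\lambda(s)=\frac{b_1\cdots b_q}{(\sigma\sqrt\lambda)^q}\int_{[0,1]^q}g^{(q)}\Big(y+\frac{\sum_l\tau_lb_l}{\sigma\sqrt\lambda}\Big)d\tau. \tag{24}$$
By (13), $\sum_nn^lw_n(g_\lambda)=O(1)$ for $l\le d$. So (19) shows that $X_j(g_\lambda)-X_0(P_jg_\lambda)$ has variance $O(\lambda^{j-1})$. Its mean is $\sum_{l=1}^jW_l(T)W^*_{j-l}(g_\lambda)$, which is $O(\lambda^{(j-1)/2})$ by (16). Also
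$$X_j(g_\lambda)-|T|\widehat W_j(g_\lambda)=\sum_{l=1}^jW_l(T)\widehat W_{j-l}(g_\lambda)$$
has $L^2$ norm $O(\lambda^{(j-1)/2})$ by (23). Therefore
$$Z_{\lambda,j}(g)-\frac1{|T|}\int_T\lambda^{-j/2}P_jg_\lambda(S(t))\,dt\to0\quad\text{in }L^2.$$

By (24), a term of (3) with $q$ factors, applied to $g_\lambda$, is $O(\lambda^{q/2})$ uniformly in $s$. Only $\mathcal A_1^j/j!$ survives the normalization. Since $g^{(j)}$ is bounded and uniformly continuous, (24) and dominated convergence give
$$\sup_s\big|\lambda^{-j/2}\mathcal A_1^jg_\lambda(s)-\theta^jg^{(j)}(y)\big|\to0.$$
It follows that
$$Z_{\lambda,j}(g)-\frac{\theta^j}{j!\,|T|}\int_Tg^{(j)}(Y_\lambda(t))\,dt\to0\quad\text{in }L^2.$$
These integrals are uniformly bounded. Their mixed moments converge, by Fubini's theorem, finite-dimensional convergence and dominated convergence. Hence
$$Z_{\lambda,j}(g)\xrightarrow{\ \mathrm{law}\ }Z_j(g):=\frac{\theta^j}{j!\,|T|}\int_Tg^{(j)}(G(t))\,dt, \tag{25}$$
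jointly in $j$ and in finitely many $g$, with convergence of the first two moments. Passing to the limit in (23) gives
$$\|Z_j(g)\|_2\le C\|g(G(0))\|_4. \tag{26}$$

**Step 2: indicators.** Choose a smooth $\psi_\varepsilon:\mathbb R\to[0,1]$ equal to $\mathbf 1_{[0,\infty)}$ outside $[-\varepsilon,\varepsilon]$. The map
$$V_\varepsilon(v)=\frac1{|T|}\int_T\psi_\varepsilon(G(t)-v)\,dt$$
is smooth from $\mathbb R$ to $L^2$, and $Z_j(\psi_\varepsilon(\cdot-v))=(-\theta)^jV_\varepsilon^{(j)}(v)/j!$. Apply (26) to $(\psi_\varepsilon-\psi_{\varepsilon'})(\cdot-v)$. Since $\theta>0$, the derivatives $V_\varepsilon^{(j)}(v)$, $j\le d$, are Cauchy in $L^2$ as $\varepsilon\to0$, uniformly in $v$. As $V_\varepsilon\to V$, the map $V$ is of class $C^d$ and $V_\varepsilon^{(j)}\to V^{(j)}$.

On the other hand, (23) gives
$$\limsup_{\lambda\to\infty}\big\|Z_{\lambda,j}(\mathbf 1_{[v,\infty)})-Z_{\lambda,j}(\psi_\varepsilon(\cdot-v))\big\|_2\le C\,\mathbb P(|G(0)-v|\le\varepsilon)^{1/4}\le C\varepsilon^{1/4}.$$
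Combine this with (25) and let $\varepsilon\to0$. The variables
$$Z_{\lambda,j}(\mathbf 1_{[v,\infty)})=\alpha_{d-j}\,\lambda^{-j/2}\,\widehat C_{d-j,T}(u_\lambda(v))$$
converge jointly in law to $(-\theta)^jV^{(j)}(v)/j!$, and their first two moments converge.

**Step 3: the variance.** For $n\ge1$, the projection of $V(v)$ on the $n$-th Wiener chaos is
$$\frac{\phi(v)H_{n-1}(v)}{n!\,|T|}\int_TH_n(G(t))\,dt.$$
Projections commute with differentiation in $L^2$. The identities $(\phi H_k)'=-\phi H_{k+1}$ and $\mathbb E[H_n(G(s))H_n(G(t))]=n!\,\rho(s-t)^n$ then give the series (8). It is finite because $V^{(j)}(v)\in L^2$. It is positive because $H_j$ and $H_{j+1}$ have no common zero. $\square$
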